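# Set-Point Control of First-Order Discrete-Time Nonlinear Systems without the Steady State: A Sharp Gain Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental control via the Linear Parameter-Varying (LPV) framework guarantees a tracking gain for nonlinear systems, but the controller must know the steady state that it has to reach. We determine how far this requirement can be removed for *known* first-order plants $x_{k+1}=x_k+f(x_k)+u_k+d_k$ with $|f'|\le L$. When the state and the steady state are available, the LPV design has an $\ell_2$-gain below $L+3$. We instead allow any deterministic causal controller that measures only the tracking error and the scheduling-variable $f'(x_k)$. Then every such plant admits a finite gain, uniform over constant set points, if and only if $L<L_{\rm c}=3/2+\sqrt2$. For $1\le L<L_{\rm c}$, the worst-case optimal gain equals $\exp(\kappa/\sqrt{L_{\rm c}-L})$ up to absolute constant factors, where $\kappa\approx3.41$. This order is attained by a discontinuous finite-dimensional controller that does not use $f$. For $L>L_{\rm c}$, there are smooth plants for which a unit impulse forces an error that grows as a power of the range of set points. For $L\ge676$ the growth can be linear, which is the worst possible.

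## I. Introduction

Tracking and disturbance rejection for nonlinear systems call for guarantees that hold at every operating point. Koelewijn, Tóth and Weiland [1] obtain such guarantees in *Discrete-Time* (DT) by convex optimization, extending the continuous-time method of [2]. They synthesize a *Linear Parameter-Varying* (LPV) controller for the differential form of the plant. It is realized by averaging its matrices along the segment from the desired state $x^*$ to the current state. However, $x^*$ depends on the steady-state disturbance $w^*$, and for the unknown entries of $w^*$ the reader of [1] is referred to disturbance observers. For linear plants the issue does not arise, since integral action needs only the error. It is therefore natural to ask whether some observer, or any other device, can do the same for nonlinear plants.

The existing results do not settle this. The velocity-based design of [3] needs no equilibrium, but it is in continuous time and is scheduled on functions of the plant state. The DT counterpart [4] concerns analysis. In [5], one observer-based controller is shown to lose contraction under a constant disturbance, which leaves other controllers open.

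Limits valid for all controllers are known when the plant itself is *unknown*. Xie and Guo [6] proved that a scalar plant with an unknown $L$-Lipschitz nonlinearity can be kept bounded if and only if $L<3/2+\sqrt2$. Later work reduced the memory of their controller [7], [8] and treated vector plants [9]. Finite $\ell_2$-gains [10] and exact peak values [11] have been obtained for uncertain linear plants.

In this paper we answer the question for known first-order plants controlled from the tracking error and the scheduling-variable. These plants can be kept bounded for every slope bound $L$. Our contributions are the following.

1. A finite $\ell_2$-gain can be guaranteed exactly when $L<3/2+\sqrt2$, although the design of [1] is feasible for every $L$.
2. Below this threshold, the worst-case optimal gain is determined up to absolute constant factors.
3. Above it, the worst-case unavoidable transient grows polynomially with the range of set points, and linearly if $L\ge676$.

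Several ingredients come from [6]: the constant, the recursion behind it, the idea of driving the error away from the midpoint of its past range, and nearest-neighbor prediction aimed at that midpoint. Storing only representative samples goes back to [6], [7]. The scale $(3/2+\sqrt2-L)^{-1/2}$ occurs in [8] as a count of stored samples. To our knowledge, the obstruction for known plants, the $\ell_2$-gain bound up to the threshold, its sharp order and the bounds in terms of the set-point range are new.

Section II defines the problem. Section III proves the lower bounds and constructs the controller. Section IV gives numerical values, and Section V concludes.

### A. Notation

Sequences are indexed by $k\in\mathbb N=\{0,1,\dots\}$, and $\|\cdot\|_2$ is the $\ell_2$-norm. We write $a_+=\max\{a,0\}$, and $|I|$ is the length of an interval $I$. The set $\mathcal F_L$ consists of the continuously differentiable $f:\mathbb R\to\mathbb R$ with $|f'|\le L$. Smooth means infinitely differentiable. Throughout, $L_{\rm c}=3/2+\sqrt2\approx2.914$.

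## II. Problem Definition

Consider the plant
$$x_{k+1}=x_k+f(x_k)+u_k+d_k,\qquad y_k=x_k-r_k, \tag{1}$$
where $f\in\mathcal F_L$ and $w=(d,r)$ is the generalized disturbance. The error $y$ is both the measured output and the performance output. One may think of $r$ as a command minus the offset of the state sensor, so that $r$ is unknown whenever the offset is. A constant $w^*=(d^*,r^*)$ has the steady state
$$x^*=r^*,\qquad y^*=0,\qquad u^*=-f(r^*)-d^*.$$

The plant (1) belongs to the class of [1]. Its differential form has the LPV embedding
$$\delta x_{k+1}=(1+\rho_k)\delta x_k+\delta u_k+\delta d_k,\qquad \delta y_k=\delta x_k-\delta r_k,$$
with scheduling-variable $\rho_k=f'(x_k)\in[-L,L]$. This LPV model is the same for all $f\in\mathcal F_L$. Hence, any guarantee derived from it alone must hold for the whole class.

**Lemma 1 (Design with known steady state).** *Let $\beta=\sqrt{1+(1+L)^2}$. The differential controller $\delta u_k=-(1+\rho_k)\delta y_k$ gives an $\ell_2$-gain of at most $1+\beta$, with storage function $(1+1/\beta)\,\delta x^2$. Its realization according to [1] is*
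$$u_k=u^*-(1+\bar\rho_k)y_k,\qquad \bar\rho_k=\int_0^1f'\big(x^*+\lambda(x_k-x^*)\big)\,d\lambda, \tag{2}$$
*and it achieves $\|y\|_2\le(1+\beta)\|w-w^*\|_2+|x_0-x^*|$.*

*Proof.* We have $\delta x_{k+1}=(1+\rho_k)\delta r_k+\delta d_k$, so $\delta x_{k+1}^2\le\beta^2|\delta w_k|^2$. Also $\delta y_k^2\le(1+1/\beta)\delta x_k^2+(1+\beta)\delta r_k^2$. These two bounds give the dissipation inequality. Under (2), $x_{k+1}-x^*=(1+\bar\rho_k)(r_k-r^*)+d_k-d^*$, which gives the last claim. ∎

We ask what remains of this guarantee when $w^*$ is unknown.

**Definition 2 (Error-feedback controller).** An error-feedback controller is any sequence of maps
$$u_k=K_k(y_0,\rho_0,\dots,y_k,\rho_k).$$
The maps may depend on $f$. No continuity, time-invariance or bound on memory is required.

This class contains every combination of integrators, gain scheduling and disturbance observers driven by $y$, $\rho$ and past inputs.

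**Definition 3 (Set-point gain).** A controller achieves the set-point gain $\gamma$ if there is a function $\zeta\ge0$ with $\zeta(x,x,0)=0$ for all $x$ such that
$$\|y\|_2\le\gamma\|w-w^*\|_2+\zeta(x_0,x^*,u^*) \tag{3}$$
for all $x_0$, all constant $w^*$ and all $w$ with $w-w^*\in\ell_2$. The infimum of $\gamma$ over error-feedback controllers is denoted by $\gamma(f)$, with $\inf\emptyset=\infty$. We set $\Gamma(L)=\sup_{f\in\mathcal F_L}\gamma(f)$.

This is a version of the universal shifted gain of [3], [4]. It compares trajectories only with equilibria. The argument $u^*$ of $\zeta$ allows for the transient needed to find the steady-state input.

**Definition 4 (Impulse peak).** The impulse experiment at $r^*$ is given by $x_0=r^*$, $r\equiv r^*$, $d_0=-f(r^*)\pm1$ and $d_k=-f(r^*)$ for $k\ge1$. We define
$$\Pi_f(R)=\inf_K\ \sup_{|r^*|\le R,\ \pm}\ \sup_k|y_k|,$$
where $K$ ranges over error-feedback controllers.

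In this experiment $u^*=0$ and $\|w-w^*\|_2=1$. Moreover, $y_0=0$, $y_1=u_0\pm1$ and
$$y_{k+1}=y_k+u_k+f(r^*+y_k)-f(r^*),\qquad k\ge1. \tag{4}$$
Consequently,
$$1\le\Pi_f(R)\le\min\{\gamma(f),\ 2LR+1\}. \tag{5}$$
The bound $2LR+1$ is obtained with $u_k=-y_k-f(y_k)+f(0)$. The same law keeps $y$ bounded for every bounded $w$, whatever the value of $L$.

**Remark 5.** The essential information in (2) is the average $\bar\rho_k$. Replace $u^*$ in (2) by an integrator $\hat u_{k+1}=\hat u_k-y_{k+1}$ with $\hat u_0=0$. Then $y_1=\tilde e_0-u^*$ and $y_{k+2}=\tilde e_{k+1}-\tilde e_k$, where
$$\tilde e_k=\bar\rho_k(r_k-r^*)+d_k-d^*+r_k-r_{k+1}.$$
Hence (3) holds with a finite gain for every $L$. The same integrator works if $x_k$ is measured without offset, since $f(x_k)$ can then be cancelled. Our lower bounds concern controllers that have $\rho_k$, but neither $\bar\rho_k$ nor $x_k$.

## III. Optimal Gain under Error Feedback

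### A. Overview

The gain $\Gamma(L)$ is determined in three steps.

1. We study a linear recursion that governs how far the range of the error can expand.
2. We embed families of local profiles in one known nonlinearity. The unknown set point selects the profile, and this forces the growth found in Step 1.
3. We construct a controller that works in epochs and loses only a constant factor relative to Step 1.

Afterwards we treat set points from a bounded range.

### B. The growth recursion

For $L\ge1$, let
$$s_0=0,\qquad s_1=1,\qquad s_{k+1}=(L+\tfrac12)s_k-Ls_{k-1}. \tag{6}$$
If $L=L_{\rm c}$, then $s_k=kL^{(k-1)/2}$. If $1\le L<L_{\rm c}$, then
$$s_k=L^{(k-1)/2}\,\frac{\sin k\theta}{\sin\theta},\qquad \cos\theta=\frac{L+1/2}{2\sqrt L},\qquad 0<\theta<\frac\pi4.$$
In the latter case we define
$$n=\lfloor\pi/\theta\rfloor,\qquad G=\max_{k\le n}s_k,\qquad W=\sum_{k=1}^ns_k,\qquad \Phi(L)=L^{\pi/(2\theta)}.$$
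Note that $s_1,\dots,s_n\ge0>s_{n+1}$ and $W\ge1$.

**Lemma 6 (Growth recursion).** *Let $1\le L<L_{\rm c}$.*

*(i) We have $\Phi/5\le G\le W\le8\Phi$, and $s_k$ increases strictly until it first equals $G$.*

*(ii) Let $c\ge0$, and let $(T_j)_{j\le J}$ be nonnegative with $T_j=0$ for $j\le0$. If*
$$T_{j+1}-(L+\tfrac12)T_j+LT_{j-1}\le c\qquad(0\le j<J),$$
*then $T_j\le cW$ for all $j\le J$.*

*Proof.* (i) Since $\theta\le(n-1)\theta\le\pi-\theta$,
$$s_{n-1}\ge L^{(n-2)/2}\ge L^{-3/2}\Phi\ge\Phi/5.$$
Summing (6) over $k=1,\dots,n$ gives $W=2(1+Ls_n-s_{n+1})$. Both $n\theta$ and $(n+1)\theta$ lie within $\theta$ of $\pi$. Hence $Ls_n\le L^{(n+1)/2}\le2\Phi$ and $|s_{n+1}|\le L^{n/2}\le\Phi$, so $W\le8\Phi$. The last claim holds because $s_{k+1}/s_k=\sqrt L(\cos\theta+\sin\theta\cot k\theta)$ decreases strictly for $1\le k<n$.

(ii) Denote the left-hand side of the hypothesis by $E_j$. It vanishes for $j<0$. Substituting the recursion $n$ times gives
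$$T_j=s_{n+1}T_{j-n}-Ls_nT_{j-n-1}+\sum_{i=1}^ns_iE_{j-i}.$$
The first two terms are nonpositive, and the sum is at most $cW$. ∎

### C. Embedding of profiles in a known plant

Fix $0<\varepsilon\le1/4$ and an integer $m\ge1$, and let $p_i=\varepsilon(1+\varepsilon)^i$. Divide $[-p_m,p_m]$ into the central cell $[-p_0,p_0]$ and the $2m$ outer cells $\pm(p_{i-1},p_i]$. For each outer cell, fix a smooth bump that is compactly supported in its interior, takes values in $[0,L]$ and has mean $L(1-\varepsilon)$ over the cell.

**Definition 7 (Profile embedding).** Give each outer cell a label in $\{-1,0,1\}$. The corresponding profile $g$ satisfies $g=0$ on the central cell, and $g'$ equals the label times the bump on each outer cell. The family of these $9^m$ profiles is denoted by $\mathcal G(\varepsilon,m)$. It is *embedded in $f$ within radius $R$* if each profile $g$ has a point $r^*$ with $|r^*|\le R$ such that $f(r^*+\eta)=g(\eta)$ for $|\eta|\le p_m$.

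Since $|g(\pm p_m)|\le Lp_m$, each profile extends to a smooth member of $\mathcal F_L$ supported in $(-3p_m,3p_m)$. Placing these extensions side by side along $[0,\infty)$ embeds any sequence of families in a single smooth $f\in\mathcal F_L$.

**Lemma 8 (Forced peak).** *Define*
$$\varphi(\xi)=\tfrac12+L(1-\varepsilon)(1-\varepsilon-1/\xi),\qquad \xi_1=\frac1{2\varepsilon},\qquad \xi_{k+1}=\varphi(\xi_k),$$
*and suppose that $\xi_1,\dots,\xi_N>1$. If $\mathcal G(\varepsilon,m)$ is embedded in $f$ within radius $R$, then*
$$\Pi_f(R)\ge\min\Big\{p_m,\ \frac{\xi_2\cdots\xi_N}{2(1+\varepsilon)}\Big\}.$$

*Proof.* Fix a controller. We choose labels as the impulse experiment proceeds. Any completion of the chosen labels gives a profile, and hence one fixed $r^*$, that reproduces the constructed trajectory.

Let $J_0$ be the central cell. Every profile gives $y_0=\rho_0=0$, so $u_0$ is determined. Choose the sign of the impulse such that $|y_1|\ge1$. Then $y_1\notin J_0$.

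At time $k\ge1$, suppose that labels have been fixed exactly on an interval $J_{k-1}$ that contains $y_0,\dots,y_{k-1}$ but not $y_k$. If $|y_k|>p_m$, we are done. Otherwise, let $J_k$ be the smallest interval made of cells that contains $J_{k-1}$ and $y_k$, and write $S_k=|J_k|$. The cell containing $y_k$ has length at most $\varepsilon S_k$. The other new cells therefore have total length at least $(1-\varepsilon)S_k-S_{k-1}$.

Give the cell containing $y_k$ the label $0$, and give the other new cells a common label $+1$ or $-1$. Both choices yield $\rho_k=0$ and hence the same $u_k$. By (4), the two resulting values of $y_{k+1}$ differ by at least $2D_k$, where
$$D_k=L(1-\varepsilon)\big((1-\varepsilon)S_k-S_{k-1}\big)=\big(\varphi(S_k/S_{k-1})-\tfrac12\big)S_k.$$
Choose a label for which $y_{k+1}$ is at distance at least $D_k$ from the midpoint of $J_k$.

We have $S_0=2\varepsilon$ and $S_1\ge1$, so $S_1/S_0\ge\xi_1$. Suppose that $k<N$ and $S_k/S_{k-1}\ge\xi_k$. Since $\varphi$ is increasing, $D_k\ge(\xi_{k+1}-\frac12)S_k>S_k/2$. Thus $y_{k+1}\notin J_k$, and either $|y_{k+1}|>p_m$ or
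$$S_{k+1}\ge S_k/2+D_k\ge\xi_{k+1}S_k.$$
By induction, either some $|y_k|$ exceeds $p_m$, or $S_N\ge\xi_2\cdots\xi_N$. In the second case the claim follows because both endpoints of $J_N$ have modulus at most $(1+\varepsilon)\max_{k\le N}|y_k|$. ∎

### D. Controller construction

Let $1\le L<L_{\rm c}$. At time $k+1$ the controller can compute $v_k=y_{k+1}-y_k-u_k$. We call $(y_k,v_k)$ a *sample*. With the $L$-Lipschitz function $g(\eta)=f(r^*+\eta)+d^*$, equation (1) gives
$$v_k=g(y_k)+e_k,$$
where
$$e_k=f(y_k+r_k)-f(y_k+r^*)+d_k-d^*+r_k-r_{k+1}.$$
Since $L<3$,
$$\|e\|_2\le(L+2)\|r-r^*\|_2+\|d-d^*\|_2\le\sqrt{26}\,\|w-w^*\|_2. \tag{7}$$
We add the artificial sample $y_{-1}=v_{-1}=0$, which corresponds to $e_{-1}=u^*$.

Keeping samples forever would allow one corrupted sample to be reused many times. Discarding them during a large transient would allow that transient to be amplified again. The controller therefore works in epochs, and ends an epoch once the error is small compared with a scale $B_k$ computed from the data.

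The first epoch starts at time $0$. An epoch that starts at time $t$ sets $B_t=\max\{|y_{t-1}|,|y_t|\}$ and performs the following steps for $k=t,t+1,\dots$

1. Let $\mu_k=\min_{t-1\le j<k}|y_k-y_j|$. Select an index $j_k\in\{t-1,\dots,k-1\}$ with
$$\nu_k:=|y_k-y_{j_k}|\le\mu_k+B_k/48. \tag{8}$$
2. Let $I_k=[a_k,b_k]$ be the convex hull of $\{0,y_{t-1},\dots,y_k\}$. If $2L\nu_k\le|I_k|$, let $\tau_k$ be the point of $[a_k+L\nu_k,\,b_k-L\nu_k]$ closest to $0$. Otherwise, let $\tau_k$ be the midpoint of $I_k$.
3. Apply $u_k=\tau_k-y_k-v_{j_k}$.
4. After measuring $y_{k+1}$, set
$$\omega_k=(|y_{k+1}-\tau_k|-L\nu_k)_+,\qquad B_{k+1}=\max\{B_k,8\omega_k\}.$$
If $\max\{|y_k|,|y_{k+1}|\}\le B_{k+1}/2$, the epoch ends and a new one starts at time $k+1$.

The tolerance in (8) serves only to bound the memory. Since $y_{k+1}-\tau_k=v_k-v_{j_k}$,
$$\omega_k\le|e_k|+|e_{j_k}|. \tag{9}$$
Because $0\in I_k$, both cases of Step 2 give $|\tau_k|\le L\nu_k$. Hence
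$$|y_{k+1}|\le2L\nu_k+\omega_k\le6\mu_k+B_{k+1}/4. \tag{10}$$
Step 2 also bounds the growth $h_{k+1}=|I_{k+1}|-|I_k|$ of the interval:
$$h_{k+1}\le\omega_k+(L\nu_k-|I_k|/2)_+. \tag{11}$$

**Lemma 9 (Energy of an epoch).** *Suppose that an epoch starts at $t$ and has not ended before time $t'>t$. Let $B$ be the value $B_{t'}$ produced by Step 4. Then*
$$\max_{t-1\le k\le t'}|y_k|\le49WB,\qquad \sum_{k=t+1}^{t'}y_k^2\le(2200\,WB)^2.$$

*Proof.* We first bound the range. Let $H_k=\max\{B,h_{t+1},\dots,h_k\}$, with $H_t=B$. A new point either lies in an existing gap or creates a new gap of length $h_k$. By induction, neighboring points of $\{0,y_{t-1},\dots,y_k\}$ are at most $H_k$ apart, and $y_k$ is within $H_k$ of $\{0,y_{t-1},\dots,y_{k-1}\}$. As $|y_{t-1}|\le B$, this gives $\mu_k\le H_k+B$. Combining (8) and (11) with $\omega_k\le B/8$ yields
$$h_{k+1}\le\max\{B,\ LH_k+4B-|I_k|/2\}. \tag{12}$$

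Let $A_1<A_2<\cdots$ be the values above $B$ taken by $H_k$ for $k\le t'$, and put $T_j=A_1+\dots+A_j$. These values are distinct increments of $|I_k|$, so $|I_k|\ge T_j$ whenever $H_k=A_j$. By (12),
$$A_1\le7B,\qquad A_{j+1}\le LA_j+4B-T_j/2.$$
Thus $(T_j)$ satisfies the hypothesis of Lemma 6(ii) with $c=7B$. It follows that $H_k\le7WB$ and $\mu_k\le8WB$. Now (10) proves the first claim.

Next, take the $i$ largest numbers among $\mu_t,\dots,\mu_{t'-1}$, and let $\mu$ be the smallest of them. The corresponding $i$ points $y_k$, together with $y_{t-1}$, are pairwise at least $\mu$ apart. They lie in an interval of length $98WB$, so $\mu\le98WB/i$. Therefore
$$\sum_{k=t}^{t'-1}\mu_k^2\le\frac{\pi^2}6(98WB)^2.$$

Call an index $k\in\{t+1,\dots,t'\}$ *large* if $|y_k|>B_k/2$. For a large index, (10) gives $|y_k|\le12\mu_{k-1}$. Suppose that $k\le t'-2$ is not large. The epoch did not end at $k+1$, so $k+1$ is large and $|y_k|\le|y_{k+1}|$. At most two other indices are not large, and each contributes at most $B^2/4$. Hence
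$$\sum_{k=t+1}^{t'}y_k^2\le288\cdot\frac{\pi^2}6(98WB)^2+\frac{B^2}2\le(2200\,WB)^2.\qquad∎$$

**Theorem 10 (Closed-loop set-point gain).** *Let $1\le L<L_{\rm c}$. For every $f\in\mathcal F_L$, the above controller achieves*
$$\|y\|_2\le3\cdot10^5\,W\big(\|w-w^*\|_2+|x_0-x^*|+|u^*|\big). \tag{13}$$
*If $w_k\to w^*$, then $y_k\to0$. The controller uses neither $f$ nor $\rho$, and it can be implemented with at most $10^4W$ stored samples.*

*Proof.* Let epoch $i$ start at $t_i$. Let $\bar B_i$ be the supremum of its scales, including the last value produced by Step 4. Let $\bar e_i$ be the supremum of $|e_j|$ over $t_i-1\le j<t_{i+1}$, where $t_{i+1}=\infty$ if the epoch never ends. By (9) and the stopping rule,
$$\bar B_0\le\max\{|y_0|,16\bar e_0\},\qquad \bar B_{i+1}\le\max\{\bar B_i/2,\ 16\bar e_{i+1}\}. \tag{14}$$
Each index $j$ occurs in at most two epochs, so $\sum_i\bar e_i^2\le2(\|e\|_2^2+|u^*|^2)$. Squaring (14) and taking partial sums gives
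$$\sum_i\bar B_i^2\le\tfrac43\big(y_0^2+512\|e\|_2^2+512|u^*|^2\big).$$
By Lemma 9, with $t'\to\infty$ for an epoch that never ends,
$$\|y\|_2^2\le y_0^2+(2200\,W)^2\sum_i\bar B_i^2.$$
Inserting (7) and $|y_0|\le|x_0-x^*|+\|w-w^*\|_2$ gives (13).

If $w_k\to w^*$, then $e_k\to0$. If there are infinitely many epochs, (14) gives $\bar B_i\to0$, so $y_k\to0$ by Lemma 9. Otherwise, the last epoch has a finite $\bar B_i$, and Lemma 9 gives $y\in\ell_2$.

It remains to bound the memory. If $B_k>0$, let $\eta_k$ be the integer power of two in $(B_k/96,B_k/48]$. Store one sample from each occupied cell $[i\eta_k,(i+1)\eta_k)$, $i\in\mathbb Z$. Within an epoch $B_k$ does not decrease, so cells only merge and the stored set can be updated recursively. The nearest stored sample satisfies (8). By Lemma 9, at most $98\cdot96\,W+2\le10^4W$ cells are occupied. If $B_k=0$, all samples of the epoch have $y_j=0$, and one sample suffices. ∎

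### E. Threshold and order of the optimal gain

**Theorem 11 (Optimal set-point gain).** *Consider the plants (1) under error feedback.*

*(i) If $1\le L<L_{\rm c}$, then*
$$\frac{\Phi(L)}{10}\le\frac G2\le\Gamma(L)\le3\cdot10^6\,\Phi(L).$$
*In particular, $\Gamma(L)$ lies between two absolute positive multiples of*
$$\exp\Big(\frac{\kappa}{\sqrt{L_{\rm c}-L}}\Big),\qquad \kappa=2^{-3/4}\pi\sqrt{L_{\rm c}}\,\ln L_{\rm c}\approx3.41.$$

*(ii) If $L\ge L_{\rm c}$, there is a smooth $f\in\mathcal F_L$ for which no error-feedback controller achieves a finite set-point gain.*

*Proof.* The upper bound in (i) follows from Theorem 10 and $W\le8\Phi$.

For the lower bounds, let $1\le L\le L_{\rm c}$. Choose a smooth $f\in\mathcal F_L$ in which the families $\mathcal G(1/i,m_i)$, $i\ge4$, are all embedded, with $m_i$ so large that $p_{m_i}\ge i$. Let $N$ satisfy $s_1<\dots<s_N$. As $\varepsilon\to0$, recursion (6) shows that $\xi_k\to s_k/s_{k-1}>1$ for $2\le k\le N$. Lemma 8 and (5) then give
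$$\gamma(f)\ge\sup_R\Pi_f(R)\ge s_N/2.$$
For $L<L_{\rm c}$, Lemma 6(i) allows us to take $s_N=G\ge\Phi/5$. For $L=L_{\rm c}$, every $N$ is allowed and $s_N\to\infty$. The same $f$ belongs to $\mathcal F_L$ for all $L>L_{\rm c}$, which proves (ii).

Finally,
$$\sin^2\theta=\frac{(L_{\rm c}-L)(L-3/2+\sqrt2)}{4L}.$$
Hence, on $[1,L_{\rm c})$,
$$\ln\Phi=\frac{\pi\ln L}{2\theta}=\frac{\kappa}{\sqrt{L_{\rm c}-L}}+O\big(\sqrt{L_{\rm c}-L}\big).\qquad∎$$

Since $\Gamma$ is nondecreasing, it is finite exactly for $L<L_{\rm c}$. The lower bound allows the controller to use $f$ and $\rho$, whereas the upper bound uses neither. In the worst case, an exact model and a measured scheduling-variable therefore improve the gain by at most a constant factor.

### F. Set points from a bounded range

By (5), the impulse peak of a known plant is finite on every bounded range of set points. Below the threshold it is bounded independently of that range. The next result describes its growth above the threshold.

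**Theorem 12 (Growth with the set-point range).**

*(i) For every $L>L_{\rm c}$ there are $c,\alpha>0$ and a smooth $f\in\mathcal F_L$ such that $\Pi_f(R)\ge cR^\alpha$ for all $R\ge0$.*

*(ii) For every $L\ge676$ there is a smooth $f\in\mathcal F_L$ such that*
$$R/1100\le\Pi_f(R)\le2LR+1\qquad\text{for all }R\ge0.$$

*Proof.* (i) Since $L+\frac12>2\sqrt L$, we can fix $\varepsilon$ so small that $\varphi(\sqrt L)\ge\sqrt L$ and $\xi_1\ge\sqrt L$. Then $\xi_k\ge\sqrt L>1$ for all $k$. Embed $\mathcal G(\varepsilon,1),\mathcal G(\varepsilon,2),\dots$ in this order, and put $Q=9(1+\varepsilon)$. The $m$-th family is embedded within radius $\sum_{i=1}^m6p_i9^i\le7\varepsilon Q^m$. Letting $N\to\infty$ in Lemma 8 gives
$$\Pi_f(7\varepsilon Q^m)\ge\varepsilon(1+\varepsilon)^m.$$
As $\Pi_f$ is nondecreasing and at least $1$, the claim holds with $\alpha=\ln(1+\varepsilon)/\ln Q$.

(ii) The upper bound is (5). For the lower bound we nest the profiles, so that many set points share the same surroundings.

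Let $\Lambda_i=13^i/2$. For $i\ge1$, let $U_i$ be a smooth function on an interval of length $2\Lambda_i+2\Lambda_{i-1}$ with $|U_i'|\le L$. We require that it vanishes near both ends and equals $L\Lambda_{i-1}/2$ on the central closed interval of length $2\Lambda_i$.

Define functions $F_i$ on $[0,\Lambda_i]$ as follows. Let $F_0=0$ and $F_1=0$, and regard $F_1$ as beginning and ending with a copy of $F_0$. For $i\ge1$, let $F_{i+1}$ be the concatenation
$$F_i,\quad U_i,\ F_i,\ U_i,\quad -U_i,\ F_i,\ -U_i,\quad 0,\quad F_i.$$
The zero piece fills the remaining length, which is positive because $12\Lambda_i+8\Lambda_{i-1}<\Lambda_{i+1}$. Each $F_{i+1}$ extends $F_i$. Together with $f=0$ on the negative axis, these functions define a smooth $f\in\mathcal F_L$.

Fix a controller and $M\ge1$. We take $r^*$ to be the left endpoint of a copy of $F_0$, which lies in a copy of $F_1$, and so on up to $F_M$ on $[0,\Lambda_M]$. Then $f(r^*)=f'(r^*)=0$. We choose these copies from the inside outwards, maintaining the following property at time $k\ge1$ for some level $j\le M$:

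> The position of $r^*$ within its copy of $F_j$ is fixed, this copy contains $x_0,\dots,x_{k-1}$, and $|y_k|\ge2\Lambda_j$.

Choices at higher levels then do not affect $y_0,\dots,y_k$ or $\rho_0,\dots,\rho_{k-1}$. For a suitable sign of the impulse, the property holds with $k=1$ and $j=0$.

Given the property, let $i>j$ satisfy $2\Lambda_{i-1}\le|y_k|<2\Lambda_i$. If $i\ge M$, stop and complete the choices arbitrarily. Otherwise, fix the position of $r^*$ within $F_{i-1}$ in any way consistent with the earlier choices. Place this copy of $F_{i-1}$ at the right end of $F_i$ if $y_k>0$, and at the left end if $y_k<0$. Then $x_k=r^*+y_k$ lies outside the copy of $F_i$, at a distance between $\Lambda_{i-1}$ and $2\Lambda_i$ from it.

Within $F_{i+1}$, this copy of $F_i$ can be placed between the two pieces $U_i$ or between the two pieces $-U_i$. In both cases $x_k$ lies on the constant part of an adjacent piece. Thus $\rho_k=0$ and $u_k$ is the same, while $f(x_k)=\pm L\Lambda_{i-1}/2$. By (4), one of the two placements gives
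$$|y_{k+1}|\ge L\Lambda_{i-1}/2\ge338\,\Lambda_{i-1}=2\Lambda_{i+1}.$$
This restores the property at level $i+1$.

The level increases at each step, so the procedure stops with $|y_k|\ge2\Lambda_{M-1}$. For $\Lambda_M\le R<\Lambda_{M+1}$ we obtain $\Pi_f(R)\ge2R/13^3\ge R/1100$. For $R<\Lambda_1$ the claim follows from $\Pi_f\ge1$. ∎

For the plant in (ii), no estimate of the set point reduces the worst-case peak by more than a factor independent of $R$, compared with the static law below (5) that ignores the set point.

## IV. Example

We compare the guarantee of Lemma 1 with the lower bound of Theorem 11. For $L=2.5$, recursion (6) gives
$$s_1,s_2,\dots=1,\ 3,\ 6.5,\ 12,\ 19.75,\ 29.25,\ 38.375,\ 42,\ 30.0625,\ \dots$$
Hence $G=42$, and some known smooth plant has an optimal set-point gain of at least $21$. Other slope bounds give the following rounded values.

| $L$ | Gain bound $1+\beta$ of the realization (2) | Lower bound on $\Gamma(L)$ |
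|---|---|---|
| 2.5 | 4.64 | $21$ |
| 2.8 | 4.93 | $3.3\cdot10^3$ |
| 2.9 | 5.03 | $4.5\cdot10^{11}$ |
| 3.0 | 5.12 | $\infty$ |

The differential certificate changes by about ten percent across the table, so it gives no indication of the threshold. The last column is a worst case over $\mathcal F_L$, obtained from constructed plants and distant set points. It makes no claim about a particular nonlinearity such as the sine used in [1].

## V. Conclusion

We have determined how far knowledge of the steady state can be removed from incremental LPV control of the first-order plants (1), when only the error and the scheduling-variable are measured. A finite set-point gain can be guaranteed exactly for $L<3/2+\sqrt2$, and the optimal gain grows as $\exp(\kappa/\sqrt{L_{\rm c}-L})$ towards this value. From the threshold on, no deterministic disturbance observer driven by these signals can replace the path integral of [1] for all such plants. The absolute constants have not been optimized. Two questions remain open: the exact exponent in Theorem 12 for $L_{\rm c}<L<676$, and the corresponding limits for known plants of higher order.
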